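# Single Morphological Block: How Much Can One Layer of Dilations Approximate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological block is a layer of dilation and erosion neurons followed by a linear combination of their outputs. Mondal, Santra, Mukherjee and Chanda proved that two such blocks in sequence approximate every continuous function, and left the case of one block open. The difficulty is that a single block cannot rotate or rescale its input, so its creases have only finitely many orientations. In this work we show that one block of dilation neurons is a universal approximator, and we determine how many neurons it needs. With $N$ neurons and $d$ inputs, the worst-case error on functions of smoothness $r\ne d+1$ has exact order $N^{-\min(r,d+1)/d}$. This holds in every $L^q$ norm, for all Hölder, Sobolev and Besov classes above the embedding line. We also find the exact order when the structuring elements are fixed in advance, and the exact order for every individual smooth function. All lower bounds allow arbitrary weights. Finally, we show that a second block, although unnecessary for universality, can save exponentially many neurons.

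## 1 Introduction

Dilation and erosion are the elementary operations of mathematical morphology. When their structuring elements are learned, they become neurons that use only additions and comparisons. Mondal et al. [11] arranged these neurons in a *morphological block* and proved that two blocks approximate any continuous function on a compact set. In their proof, the first block only produces affine functions of the input, and the second takes maxima of them. Their experiments, however, use a single block, whose approximation power they leave unresolved.

A single block looks much weaker than two. It is piecewise linear, and it bends only along hyperplanes $x_i=c$ and $x_i-x_l=c$. We show that it nevertheless attains the rates of adaptive wavelet approximation for every smoothness below $d+1$, and that further smoothness does not improve the worst case.

Our contributions are the following.

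1. One block of dilation neurons approximates every continuous function on a compact set (Theorem 1).
2. We determine the order of its worst-case error on Besov classes, for both learned and fixed structuring elements, up to a logarithm at one critical smoothness (Theorem 2). On Hölder classes, learning only the output weights already gives the optimal exponent.
3. Every smooth non-affine function has error of exact order $N^{-1-1/k}$, where $k\in\{1,\dots,d\}$ is read off from its derivatives. For $k=d$ we also identify the leading constant, up to factors depending only on $d$ (Theorem 3).
4. We settle the test case studied numerically in [11], and we separate one block from two (Propositions 1 and 2).

Section 2 reviews earlier work. Section 3 develops the theory of a single block, Section 4 applies it to two test functions, and Section 5 concludes. The longer proofs are in the supplementary material after the references.

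## 2 Related works

Learning with morphological operations goes back to Davidson and Hummer [2] and to Ritter and Sussner [12]. The universality theorems proved since then use more than one block, or additional layers of another kind. Besides the two-block theorem of [11], Zhang et al. [18] obtained universality by placing a fully connected layer before a max-plus layer. Luo and Fan [9] rescale the input and then apply both min-plus and max-plus layers. Yoshida et al. [17] follow a tropical layer with ReLU layers. Fotopoulos and Maragos [5] showed that max-plus and min-plus units alone are not universal at any depth, and restored universality by inserting constrained linear maps between the layers. So the one linear combination that we keep cannot be removed.

Rates have been studied mainly for conventional neurons. Yang and Zhou [16], using bounds of the kind proved by Siegel [13], obtained the rate $N^{-r/d}$ for shallow ReLU networks on Hölder classes with $r<(d+3)/2$. Such results transfer to two blocks. They do not transfer to one, because they need creases of arbitrary orientation.

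Several of our tools are classical. Lemma 2 is a form of the identity that expresses a box spline through differences of a truncated power; see de Boor, Höllig and Riemenschneider [1]. Falk and Stupfler [4] showed that the expectations $\mathbb E\max(1,x_1Z_1,\dots,x_dZ_d)$ determine the law of a nonnegative integrable vector $Z$. This is a dual relative of the density statement in Theorem 1. The averaging in Lemma 3 is the method of good lattice points of Korobov [8] and Hlawka [7]. The idea of giving each wavelet its own budget of kernel translates comes from DeVore and Ron [3] and Hangelbroek and Ron [6]. For $d=1$, a block is a linear spline with free knots and our rates are classical; see McClure [10] for the functional in Theorem 3.

To our knowledge, neither universality nor approximation rates have been established for a single block with $d\ge2$.

## 3 A single morphological block

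We first show that suitable differences of a neuron are localized. This gives universality and all our lower bounds. We then construct accurate blocks with compact support, which give the upper bounds.

### 3.1 Dilation and erosion neurons

Let $Q=[0,1]^d$, $I=\{0,1,\dots,d\}$ and
$$\alpha=1+1/d.$$
Every input $x\in\mathbb R^d$ is given an extra coordinate $x_0=0$. For a structuring element $s\in\mathbb R^I$, the dilation and erosion neurons are
$$x\oplus s=\max_{i\in I}(x_i+s_i),\qquad x\ominus s=\min_{i\in I}(x_i-s_i).$$
The entry $s_0$ is the *limiter* of [11]. A *block with $N$ neurons* is a linear combination $\mathcal M$ of $N$ such functions.

The *vertex* of a neuron is the point $y\in\mathbb R^d$ at which its $d+1$ arguments are equal. Up to an additive constant, the neuron is $\max_{i\in I}(x_i-y_i)$ or $\min_{i\in I}(x_i-y_i)$, where $y_0=0$. In particular, every translate of
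$$\phi(x)=\max(0,x_1,\dots,x_d)$$
is a dilation neuron. Substitutions $x\mapsto a+\lambda x$ with $\lambda>0$ preserve blocks and their sizes. On a bounded set, a maximum over only some of the indices is also a dilation neuron, since the other entries of $s$ can be made very negative.

For $1\le q\le\infty$, put
$$E_N(f)_q=\inf\{\|f-\mathcal M\|_{L^q(Q)}:\ \mathcal M\text{ has at most }N\text{ neurons}\}.$$
All our upper bounds use dilations only. All our lower bounds allow both kinds of neuron and arbitrary parameters. The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ denotes two-sided bounds with such constants.

### 3.2 Differences of morphological neurons

Let $v_1,\dots,v_d$ be the coordinate vectors and $v_0=-(1,\dots,1)$. Write $\partial_i$ for the derivative along $v_i$, so that $\sum_{i\in I}\partial_i=0$. For $S\subseteq I$ and $h>0$, put
$$\partial_S=\prod_{i\in S}\partial_i,\qquad D=\partial_I,\qquad \Delta_S^hf(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f\Big(x+h\sum_{i\in T}v_i\Big).$$
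For smooth $f$, and hence for distributions,
$$\Delta_S^hf(x)=\int_{[0,h]^S}\partial_Sf\Big(x+\sum_{i\in S}t_iv_i\Big)\,dt.\tag{1}$$
All points in these formulas are within $\ell^\infty$ distance $h$ of $x$.

**Lemma 1.** *Let $g$ be a neuron with vertex $y$, and let $|S|\ge2$. If $\Delta_S^hg(x)\ne0$, then*
$$|(x_i-y_i)-(x_l-y_l)|<h\qquad\text{for all }i,l\in S.$$
*In particular, $\Delta_I^hg(x)=0$ unless $\|x-y\|_\infty<h$.*

*Proof.* Put $u_i=x_i-y_i$ and drop the additive constant in $g$. For a dilation,
$$g\Big(x+h\sum_{i\in T}v_i\Big)=\max_{i\in I}\big(u_i+h\mathbf 1_T(i)\big)-h\mathbf 1_T(0).\tag{2}$$
For an erosion the same holds with a minimum. The last term cancels in the alternating sum, because $|S|\ge2$. Suppose $u_i+h\le u_l$ for some $i,l\in S$. Then the maximum does not depend on whether $i\in T$, and the minimum does not depend on whether $l\in T$. In both cases the terms cancel in pairs. ∎

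The hyperplanes $x_i-x_l\in\mathbb Z$, for distinct $i,l\in I$, cut $\mathbb R^d$ into simplices with integer vertices. This is the Kuhn triangulation. Define
$$B=(-1)^d\Delta_I^1\phi,$$
a block with at most $2^{d+1}$ dilation neurons. We write $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i\,x\cdot\xi}dx$. For a frequency $\xi$ we set $\xi_0=\xi\cdot v_0=-(\xi_1+\dots+\xi_d)$.

**Lemma 2.** *The function $B$ is affine on each Kuhn simplex, equals $1$ at the origin, and vanishes at all other integer points. It is a probability density supported in $[-1,1]^d$. Moreover,*
$$D\phi=(-1)^d\delta_0,\qquad \hat B(\xi)=\prod_{i\in I}\frac{\sin\pi\xi_i}{\pi\xi_i}.\tag{3}$$

*Proof.* Integer translates of $\phi$ are affine on each simplex. By Lemma 1, $B(x)=0$ for $\|x\|_\infty\ge1$. By (2),
$$B(0)=(-1)^d\sum_{\emptyset\ne T\subseteq I}(-1)^{|I\setminus T|}=1.$$
Hence $B\ge0$. Next, $\partial_0\phi=\prod_{i=1}^d\mathbf 1[x_i<0]-1$ almost everywhere. Applying $\partial_1\cdots\partial_d$ gives the first identity in (3). Then (1) gives $\hat B(\xi)=\prod_{i\in I}\int_0^1e^{2\pi\mathrm i\,t\xi_i}dt$. This is the second identity, because $\sum_{i\in I}\xi_i=0$. In particular, $\int B=1$. ∎

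### 3.3 One morphological block: a universal approximator

**Theorem 1 (Universal approximation).** *For each $n\ge1$ there is a layer of $(n+1)^d$ dilation neurons such that every continuous $f$ on $Q$ has a linear combination $\mathcal M$ of these neurons with*
$$\|f-\mathcal M\|_{L^\infty(Q)}\le\max\{|f(x)-f(x')|:\ x,x'\in Q,\ \|x-x'\|_\infty\le1/n\}.$$
*Consequently, a single block approximates any continuous function uniformly on any compact subset of $\mathbb R^d$.*

*Proof.* Let $V$ be the space of continuous functions on $Q$ that are affine on each simplex of the Kuhn triangulation scaled by $1/n$. By Lemma 2, the functions $B(nx-m)$, $m\in\{0,\dots,n\}^d$, form a basis of $V$. The neurons $\phi(x-m/n)$, $m\in\mathbb Z^d$, belong to $V$, and their span contains this basis. So some $(n+1)^d$ of them span $V$.

Take $\mathcal M=\sum_m f(m/n)B(nx-m)\in V$. Its value at $x$ is a convex combination of values of $f$ at points within distance $1/n$ of $x$, which proves the bound. For a general compact set, extend the function continuously to a cube by Tietze's theorem and rescale. ∎

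### 3.4 Accurate blocks with compact support

Interpolation on a grid has error of order $N^{-2/d}$ even for a quadratic function, because many neurons share the same creases. We do better by placing the vertices on a lattice in general position.

**Lemma 3.** *For every prime $n$ there is a list $\Lambda_n$ of at most $3^dn$ points of $[-1,1]^d$ with the following properties. For $g\in C^{2d+2}(\mathbb R^d)$ supported in $(-1,1)^d$, put*
$$e_n(x)=\frac1n\sum_{y\in\Lambda_n}g(y)\phi(x-y)-(\phi*g)(x).$$

*(i) If $\|x\|_\infty\le3$, then $|e_n(x)|\le C_d\|g\|_{C^{2d+2}}\,n^{-\alpha}$.*

*(ii) If $g\in C^\infty$ and $R\ge1$, then $n^\alpha e_n(x)\to0$ as $n\to\infty$, uniformly for $1\le\|x\|_\infty\le R$.*

The proof is in Section A of the supplementary material. The error in Lemma 3 need not vanish far from the support of $g$. The next lemma confines it, so that different regions can be given different numbers of neurons.

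**Lemma 4.** *Let $\psi\in C^{3d+7}(\mathbb R^d)$ have compact support. There are a bounded set $K$ and a constant $C$ such that, for every real $n>0$, some block $\psi^{[n]}$ with at most $n$ dilation neurons vanishes outside $K$ and satisfies*
$$\|\psi-\psi^{[n]}\|_{L^\infty(\mathbb R^d)}\le C\min(1,n^{-\alpha}).$$

The proof is in Section B. A block with no neurons is the zero function.

### 3.5 What a block cannot approximate

**Lemma 5.** *Let $A\subseteq Q$ be a closed axis-parallel cube of side $\lambda$, and let $A'$ be the concentric cube of side $\lambda/2$. Let $|S|=k+1\ge2$, and let $\mathcal M$ have at most $N\ge0$ neurons. If $S=I$, only neurons with vertex in the interior of $A$ need to be counted. Put $h=\lambda(N+1)^{-1/k}/24$.*

*If $f$ is continuous and $|\Delta_S^hf|\ge\eta$ on at least a third of $A'$, then*
$$\|f-\mathcal M\|_{L^q(A)}\ge c_d\,\eta\,\lambda^{d/q}.$$
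*In particular, for smooth $f$,*
$$\|f-\mathcal M\|_{L^q(A)}\ge c_d\,\min_A|\partial_Sf|\;\lambda^{k+1+d/q}\,(N+1)^{-1-1/k}.\tag{4}$$

*Proof.* Consider one neuron and let $l=\min S$. Where its difference is nonzero, Lemma 1 confines each of the $k$ coordinates $x_i$, $i\in S\setminus\{l\}$, to an interval of length $2h$ once $x_l$ is given. This describes at most a fraction $(4h/\lambda)^k$ of $A'$. If $S=I$, it describes no point of $A'$ unless the vertex is interior to $A$.

Since $N(4h/\lambda)^k\le1/6$, we have $|\Delta_S^h(f-\mathcal M)|\ge\eta$ on at least a sixth of $A'$. Therefore
$$\eta|A'|/6\le 2^{k+1}\|f-\mathcal M\|_{L^1(A)},$$
and Hölder's inequality gives the first claim. If the minimum in (4) is positive, then $\partial_Sf$ has constant sign on $A$. By (1), we may then take $\eta=h^{k+1}\min_A|\partial_Sf|$. ∎

### 3.6 Optimal rates with learned and fixed structuring elements

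Let $U^r_p$ be the unit ball of the Besov space $B^r_{p,\infty}(\mathbb R^d)$. For $p=\infty$ and non-integer $r$, this is the Hölder class of smoothness $r$, up to equivalence of norms. Smaller values of $p$ allow the roughness of a function to be concentrated in small regions. Define
$$E_N(U)_q=\sup_{f\in U}E_N(f)_q,\qquad E_N^{\rm fix}(U)_q=\inf_{g_1,\dots,g_N}\ \sup_{f\in U}\ \inf_{\omega\in\mathbb R^N}\Big\|f-\sum_i\omega_ig_i\Big\|_{L^q(Q)},$$
where $g_1,\dots,g_N$ are neurons. In the second quantity, the structuring elements are chosen before $f$ is known.

**Theorem 2 (Optimal rates).** *Let $0<p\le\infty$, $1\le q\le\infty$ and $\gamma=\max(0,1/p-1/q)$. Suppose that $r'=r-d\gamma>0$. Then, with constants depending only on $d,r,p,q$,*
$$\begin{aligned}E_N(U^r_p)_q&\asymp N^{-\min(r,\,d+1)/d}&&\text{if }r\ne d+1,\\ E_N^{\rm fix}(U^r_p)_q&\asymp N^{-\min(r',\,d+1)/d}&&\text{if }r'\ne d+1.\end{aligned}$$
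*At the excluded values, the lower bounds still hold, and the upper bounds hold with an extra factor $\log^{1+\alpha}(N+1)$.*

The proof is in Section C. The theorem also holds for the unit ball of the Sobolev space $W^{r,p}$, for integer $r$ and $p\ge1$. Indeed, this space embeds in $B^r_{p,\infty}$, and the functions used for the lower bounds are bounded in it.

So learning the structuring elements improves the exponent exactly when $p<q$ and $r'<d+1$. In every other case, the optimal exponent is reached by fitting the linear layer alone.

### 3.7 The rate for an individual smooth function

**Definition 1 (Morphological order).** Let $f\in C^\infty(\mathbb R^d)$ be non-affine on $Q$. Its *morphological order* is the largest $k$ such that $\partial_Sf\not\equiv0$ on $Q$ for some $S\subseteq I$ with $|S|=k+1$.

The order lies in $\{1,\dots,d\}$. Indeed, if $\partial_i\partial_lf=0$ for all $i\ne l$, then also $\partial_i^2f=-\sum_{l\ne i}\partial_i\partial_lf=0$, so $f$ is affine. Polynomials of degree two have order $1$. The product $x_1\cdots x_d$ has order $d-1$ for $d\ge2$, and $e^{x_1+\dots+x_d}$ has order $d$.

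**Theorem 3.** *Let $f\in C^\infty(\mathbb R^d)$ and $1\le q\le\infty$.*

*(i) If $f$ has morphological order $k$, then $E_N(f)_q\asymp N^{-1-1/k}$, with constants depending on $f$.*

*(ii) Put $1/\tau=\alpha+1/q$. With constants depending only on $d$,*
$$c_d\|Df\|_{L^\tau(Q)}\le\liminf_{N\to\infty}N^\alpha E_N(f)_q\le\limsup_{N\to\infty}N^\alpha E_N(f)_q\le C_d\|Df\|_{L^\tau(Q)}.$$

The proof is in Section D.

## 4 Evaluation on test functions

We now evaluate a single block analytically on two piecewise linear targets.

### 4.1 A hinge function

Mondal et al. [11] trained a block on $\max(x_1+x_2,0)$ over $[-5,5]^2$. They observed that the error decreases only when limiters are present. After rescaling, their target is the function below.

**Proposition 1.** *Let $d=2$ and $f(x)=\max(x_1+x_2-1,0)$. Every block without limiters has uniform error at least $1/4$ on $Q$. With limiters, for all $N,n\ge1$,*
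$$E_N(f)_\infty\ge\frac1{4(N+1)},\qquad E_{2n+4}(f)_\infty\le\frac3n.$$

*Proof.* Without limiters, $t\mapsto\mathcal M(t,t)$ is affine. The values of $f(t,t)$ at $t=0,\frac12,1$ have second difference $1$. So the error is at least $1/4$ at one of these points.

Next take $h=1/(N+1)$ and $S=\{1,2\}$. At the points $(jh,1-(j+1)h)$, $0\le j\le N$, we have $\Delta_S^hf=h$. The values of $x_1-x_2$ at these points are $2h$ apart. By Lemma 1, each neuron has a nonzero difference at no more than one of them. Hence $\Delta_S^h\mathcal M=0$ at one of them, and the error is at least $h/4$.

Finally take $h=1/n$, and for $0\le j\le n$ put
$$a_j=\max(x_1-jh,\ x_2-1+jh),\qquad \rho_j=\max(a_j,h)-\max(a_j,0).$$
Each $\rho_j$ uses two dilation neurons and takes values in $[0,h]$. It equals $h$ if $x_1\le jh\le1-x_2$, and it vanishes unless $x_1-h<jh<1-x_2+h$. Thus $\sum_j\rho_j$ is within $3h$ of $\max(1-x_1-x_2,0)$. Adding the two neurons $x_1-1$ and $x_2$ proves the last bound. ∎

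So the limiter is necessary in Theorem 1, and no single block represents this hinge function exactly.

### 4.2 A zigzag function

**Proposition 2.** *Let $d\ge2$, let $Z$ be the piecewise linear interpolant of $Z(j)=(-1)^j$, $j\in\mathbb Z$, and put $f(x)=Z(2x_1+\dots+2x_d)$. Two blocks with $3d+1$ morphological neurons in total compute $f$ exactly on $Q$. A single block with uniform error less than $1$ needs at least $2^d/(d+1)$ neurons.*

*Proof.* The first block computes $(x_1+\dots+x_d)/d$ with $d$ neurons. The proof of Theorem 1, in dimension one, gives the second block with $2d+1$ neurons.

For the lower bound, split $Q$ into $2^d$ cells of side $h=1/2$, and let $S=\{1,\dots,d\}$. At the lowest corner $x$ of each cell, $|\Delta_S^hf(x)|=2^d$. If the error is less than $1$, some neuron has a nonzero difference at $x$. Let $y$ be its vertex. By Lemma 1, the intervals $(x_i-y_i,\,x_i-y_i+h)$, $i\in S$, have a common point. So the line $y+\mathbb Rv_0$ meets the interior of the cell. Such a line crosses each hyperplane $x_i=1/2$ once, and therefore meets the interiors of at most $d+1$ cells. ∎

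## 5 Conclusion

A single morphological block is a universal approximator. It makes full use of smoothness below $d+1$, and its error on a smooth function is governed by the derivatives $\partial_Sf$. On Hölder classes, the optimal exponent needs no training of the structuring elements, whose sparse gradients make morphological networks slow to train.

Several questions remain. We have not determined the logarithmic factor at the critical smoothness, or whether $N^\alpha E_N(f)_q$ converges when $d\ge2$. The constants in Theorems 2 and 3 depend on $d$, and we have not optimized them. Finally, our results concern approximation only. They do not show that gradient descent finds good structuring elements in the cases where learning them helps.

# Supplementary material

Throughout, $\chi$ is a fixed smooth function supported in $(-1,1)^d$ with $\sum_{m\in\mathbb Z^d}\chi(x-m)=1$. We use Bertrand's postulate in the form that $[t/2,t]$ contains a prime for every real $t\ge2$.

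## A Proof of Lemma 3: vertices on a lattice

Put
$$w(\xi)=\prod_{i\in I}(1+|\xi_i|),\qquad w^*(\xi)=w(\xi)\,\min_{i\in I}(1+|\xi_i|).$$

**Counting frequencies.** We claim that
$$\#\{\xi\in\mathbb Z^d:w(\xi)\le X\}\le C_dX^{1/\alpha},\qquad \#\{\xi\in\mathbb Z^d:w^*(\xi)\le X\}=o(X^{1/\alpha}),\tag{5}$$
the first for all $X>0$ and the second as $X\to\infty$.

Fix an index at which $|\xi_i|$ is largest; there are $d+1$ choices. The other $d$ coordinates determine $\xi$. Group them by $2^{a_i}\le1+|\xi_i|<2^{a_i+1}$. Put $t=\max_ia_i$, $b_i=t-a_i\ge0$ and $|b|=\sum_ib_i$. A group has at most $C2^{dt-|b|}$ members, and each member satisfies
$$w\ge2^{(d+1)t-|b|},\qquad w^*\ge2^{(d+2)t-2|b|}.$$

For fixed $b$, the condition $w\le X$ forces $2^t\le(X2^{|b|})^{1/(d+1)}$. Summing over $t$ gives at most $CX^{1/\alpha}2^{-|b|/(d+1)}$ frequencies. This is summable over $b$, which proves the first claim. The same bound applies to $w^*\ge w$, but now each fixed $b$ contributes only $O_b(X^{d/(d+2)})=o(X^{1/\alpha})$. Dominated convergence proves the second claim.

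Since $1/\alpha<1$, summing (5) over dyadic ranges gives
$$\sum_{w(\xi)>X}\frac1{w(\xi)}\le CX^{1/\alpha-1},\qquad\sum_{w^*(\xi)>X}\frac1{w^*(\xi)}=o(X^{1/\alpha-1}).\tag{6}$$
In particular, $\sum_{\xi\in\mathbb Z^d}1/w(\xi)<\infty$.

**Choosing the lattice.** For $z\in\{0,\dots,n-1\}^d$, let
$$L=\{\xi\in\mathbb Z^d\setminus\{0\}:\ \xi\cdot z\equiv0\pmod n\}.$$
We show that $z$ can be chosen, for each prime $n$, so that
$$\sum_{\xi\in L}\frac1{w(\xi)}\le C_dn^{-\alpha},\qquad\sum_{\xi\in L}\frac1{w^*(\xi)}=o(n^{-\alpha}).\tag{7}$$

First consider the multiples of $n$. A nonzero integer frequency $\xi$ has at least two nonzero entries among $\xi_0,\dots,\xi_d$, so $w(n\xi)\ge(n/2)^2w(\xi)$. These multiples therefore contribute $O(n^{-2})$ to both sums, which suffices for $d\ge2$. For $d=1$ we have $\alpha=2$ and $w^*(n\xi)\ge n\,w(n\xi)$, so they contribute $O(n^{-3})$ to the second sum.

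Now choose $z$ uniformly at random. Each $\xi\notin n\mathbb Z^d$ lies in $L'=L\setminus n\mathbb Z^d$ with probability $1/n$. Take $X=cn^\alpha$, with $c$ so small that the first count in (5) is at most $n/4$. With probability at least $3/4$, all points of $L'$ satisfy $w^*\ge w>X$.

By (6), the expected sum of $1/w$ over $L'\cap\{w>X\}$ is at most $Cn^{-1}X^{1/\alpha-1}\le C'n^{-\alpha}$. Likewise, the expected sum of $1/w^*$ over $L'\cap\{w^*>X\}$ is $o(n^{-\alpha})$. Each sum exceeds four times its expectation with probability at most $1/4$. So some $z$ avoids all three bad events, and (7) follows.

Let $\Lambda_n$ list those points $m+tz/n$, with $m\in\mathbb Z^d$ and $t\in\{0,\dots,n-1\}$, that lie in $[-1,1]^d$. Suppose $G$ is continuous and supported in this cube, with $\sum_{\xi\in\mathbb Z^d}|\hat G(\xi)|<\infty$. Averaging the Fourier series of $\sum_mG(\cdot+m)$ over the points $tz/n$ gives
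$$\frac1n\sum_{y\in\Lambda_n}G(y)-\int G=\sum_{\xi\in L}\hat G(\xi).\tag{8}$$

**Estimating the error.** Let $\|x\|_\infty\le R$ and $G(y)=g(y)\phi(x-y)$. By Lemma 2, $\phi=\sum_{m\in\mathbb Z^d}\phi(m)B(\cdot-m)$, since both sides are affine on each Kuhn simplex and agree at integer points. Thus $G$ is a combination of functions $g(y)B(x-m-y)$, whose coefficients have total absolute value at most $C_{d,R}$.

By (3), $|\hat B|\le C/w$. Also $w(\xi)\le w(\xi-\eta)w(\eta)$. The Fourier transform of a product is a convolution, so
$$|\hat G(\xi)|\le\frac{C_{d,R}}{w(\xi)}\int|\hat g(\eta)|\,w(\eta)\,d\eta\le\frac{C'_{d,R}\|g\|_{C^{2d+2}}}{w(\xi)}.\tag{9}$$
The last step uses $w(\eta)\le C(1+|\eta|)^{d+1}$ and $|\hat g(\eta)|\le C\|g\|_{C^{2d+2}}(1+|\eta|)^{-2d-2}$. Taking $R=3$ in (7)–(9) proves (i).

Now let $1\le\|x\|_\infty\le R$, and consider $y\mapsto\phi(x-y)$ on $[-1,1]^d$. If some $x_j\le-1$, this function does not depend on $y_j$. Otherwise some $x_i\ge1$, the function equals $\max_{l\ge1}(x_l-y_l)$, and its derivative along $v_0$ is $1$. In either case there are $j\in I$ and $\epsilon\in\{0,1\}$ with
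$$\partial_jG=(\partial_jg)\,\phi(x-\cdot)+\epsilon g.$$
Apply (9) to $\partial_jg$, and use the rapid decay of $\hat g$. This gives $|\xi_j\hat G(\xi)|\le C_{g,R}/w(\xi)$. Together with (9), it yields $|\hat G|\le C'_{g,R}/w^*$. Now (7) and (8) prove (ii). ∎

## B Proof of Lemma 4: blocks with compact support

Constants in this section may depend on $\psi$. First let $g$ be as in Lemma 3, and let $\nu$ be prime. Both $B*g$ and $\nu^{-1}\sum_{y\in\Lambda_\nu}g(y)B(\cdot-y)$ vanish outside $[-2,2]^d$. Their difference is $\pm\Delta_I^1e_\nu$, so Lemma 3(i) gives
$$\Big\|B*g-\frac1\nu\sum_{y\in\Lambda_\nu}g(y)B(\cdot-y)\Big\|_{L^\infty(\mathbb R^d)}\le C\|g\|_{C^{2d+2}}\,\nu^{-\alpha}.\tag{10}$$
The sum is a block with at most $C\nu$ dilation neurons.

We now decompose $\psi$ into rescaled functions of the form $B*g$. Let $B_j=2^{jd}B(2^j\,\cdot)$, and define
$$g_0=\psi,\qquad g_{j+1}=g_j-B_j*g_j.$$
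Since $B_j$ is a probability density supported in $2^{-j}[-1,1]^d$, all $g_j$ are supported in one bounded set. For the same reason,
$$\|u-B_j*u\|_{C^\ell}\le\min\big(2\|u\|_{C^\ell},\ C2^{-j}\|u\|_{C^{\ell+1}}\big).$$
Use the second bound for the last $d+5$ steps leading to $g_j$, and the first bound for the earlier steps. As $\psi\in C^{3d+7}$, we obtain
$$\|g_j\|_{C^{2d+2}}\le C2^{-(d+4)j}.$$

Put $g_{j,m}(y)=\chi(y)g_j(2^{-j}(m+y))$. These functions satisfy the same bound, and for each $j$ at most $C2^{jd}$ of them are nonzero. Telescoping gives the uniformly convergent expansion
$$\psi(x)=\sum_{j\ge0}(B_j*g_j)(x)=\sum_{j\ge0}\sum_m(B*g_{j,m})(2^jx-m).$$

Let $n_j=n2^{-(d+1)j}$. If $n_j\ge2$, replace each $B*g_{j,m}$ by the block in (10), with a prime $\nu\in[n_j/2,n_j]$. Otherwise replace it by zero. In both cases the error is at most
$$C2^{-(d+4)j}n_j^{-\alpha}\le C2^{-j}n^{-\alpha},$$
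because $(d+1)\alpha\le d+3$. At each level, at most $5^d$ of these errors are nonzero at any point. So the total error is at most $Cn^{-\alpha}$.

The resulting block is supported in a fixed bounded set. It has at most $\sum_jC2^{jd}n_j\le C_1n$ neurons. Replacing $n$ by $n/C_1$, and using the zero block when $n<1$, completes the proof. ∎

## C Proof of Theorem 2: optimal rates

We use the wavelet characterization of Besov spaces [15, Theorem 1.20]. Fix compactly supported tensor-product Daubechies wavelets of class $C^\ell$ with $\ell$ vanishing moments, where $\ell\ge\max(r,3d+7)$ is large enough in terms of $d,r,p$. Write $\psi_{j,\mu}(x)=\psi^e(2^jx-m)$, where $j\ge0$ and $\mu=(e,m)$. Here $\psi^e$ ranges over finitely many generators, and the scaling function occurs only at $j=0$. Then, in the sense of distributions,
$$f=\sum_{j\ge0}\sum_\mu c_{j,\mu}\psi_{j,\mu},\qquad c_{j,\mu}=2^{jd}\int f\psi_{j,\mu},$$
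and
$$\|f\|_{B^r_{p,\infty}}\asymp\sup_{j\ge0}2^{j(r-d/p)}\|(c_{j,\mu})_\mu\|_{\ell^p}.\tag{11}$$

### C.1 Upper bounds

Let $f\in U^r_p$. At level $j$, keep only the $M_j\le C2^{jd}$ wavelets whose supports meet $Q$. Let $c_j$ be their coefficient vector. By (11) and Hölder's inequality,
$$\|c_j\|_{\ell^t}\le C2^{-jr+jd\max(1/p,\,1/t)}\qquad(0<t\le\infty).\tag{12}$$
Level $j$ therefore has $L^q(Q)$ norm at most $C2^{-jd/q}\|c_j\|_{\ell^q}\le C2^{-jr'}$. So the expansion converges in $L^q(Q)$.

Give level $j$ a real budget $N_j>0$, and divide it into budgets $n_\mu$. Replace each $\psi_{j,\mu}$ by the rescaled block of Lemma 4 with at most $n_\mu$ neurons. Within a level, the errors have supports of volume at most $C2^{-jd}$ and bounded overlap. Hence, for every $0<\beta\le\alpha$, the $L^q(Q)$ error $\varepsilon_j$ of level $j$ satisfies
$$\varepsilon_j\le C2^{-jd/q}\big\|(c_{j,\mu}n_\mu^{-\beta})_\mu\big\|_{\ell^q},\tag{13}$$
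where terms with zero coefficient are omitted.

**Learned structuring elements.** Put $1/t=\beta+1/q$ and $n_\mu=N_j|c_{j,\mu}|^t/\|c_j\|_{\ell^t}^t$. Since $1-t\beta=t/q$, the norm in (13) equals $N_j^{-\beta}\|c_j\|_{\ell^t}$. By (12),
$$\varepsilon_j\le C2^{-jr+jd\max(\gamma,\beta)}N_j^{-\beta}.\tag{14}$$
In each case below, $\epsilon>0$ is small and $c$ is chosen so that $\sum_jN_j\le N$. Only finitely many levels then receive neurons.

If $r>d+1$, take $\beta=\alpha$ and $N_j=cN2^{-\epsilon j}$. Since $r>d\max(\gamma,\alpha)$, the errors (14) sum to at most $CN^{-\alpha}$.

If $r<d+1$, let $2^{Jd}\le N<2^{(J+1)d}$ and $N_j=cN2^{-\epsilon|j-J|}$. Take $\beta=\alpha$ for $j\le J$, and a fixed $\beta\in(\gamma,r/d)$ for $j>J$. Then
$$\varepsilon_j\le C2^{-Jr}\begin{cases}2^{-(J-j)(d+1-r-\epsilon\alpha)},&j\le J,\\2^{-(j-J)(r-d\beta-\epsilon\beta)},&j>J.\end{cases}$$
These errors sum to at most $CN^{-r/d}$.

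If $r=d+1$, make the same choices, except that $N_j=cN/(J+1)$ for $j\le J$. The total error is at most $CN^{-\alpha}(J+1)^{1+\alpha}$.

**Fixed structuring elements.** Take $n_\mu=N_j/M_j$. By (12) and (13),
$$\varepsilon_j\le C2^{-jr'+jd\beta}N_j^{-\beta}.$$
This is (14) with $(r,\gamma)$ replaced by $(r',0)$, so the same summation applies. The budgets, and hence the neurons, do not depend on $f$.

### C.2 Lower bounds

We use three test functions. Each is bounded in $B^r_{p,\infty}$ independently of $N$, so a fixed multiple of it lies in $U^r_p$. Let $\theta$ be a smooth function with compact support that equals $1$ near $Q$.

**A fixed function.** Let $F=-\theta(x)\,x_1^2x_2\cdots x_d/2$. Then $DF=1$ on $Q$, and (4) gives $E_N(F)_q\ge cN^{-\alpha}$.

**An oscillating function.** Let $h=(N+1)^{-1/d}/24$, $\sigma=x_1+\dots+x_d$ and $f=h^r\theta(x)\cos(\sigma/h)$. At level $j$ there are $O(2^{jd})$ nonzero coefficients. By the vanishing moments, each is at most
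$$Ch^r\min\big(1,(2^{-j}/h)^\ell\big)\le C2^{-jr}.$$
So (11) is bounded. On $[1/4,3/4]^d$ we have
$$\Delta_I^hf=h^r\operatorname{Re}\big(\kappa e^{\mathrm i\sigma/h}\big),\qquad\kappa=(e^{\mathrm i}-1)^d(e^{-\mathrm id}-1)\ne0.$$

Consider a segment across this cube in the direction $v_1$. Full periods of $|\Delta_I^hf|$ cover at least half of it, and $|\Delta_I^hf|\ge|\kappa|h^r/2$ on two thirds of each period. Lemma 5 with $A=Q$ therefore gives $E_N(f)_q\ge cN^{-r/d}$.

These two functions prove the lower bound for $E_N$. Since $E_N^{\rm fix}\ge E_N$, it remains to show that $E_N^{\rm fix}(U^r_p)_q\ge cN^{-r'/d}$ when $p<q$.

**A concentrated function.** Fix $N$ neurons. Let $j$ be the least integer with $2^{jd}>N$, and put $\lambda=2^{-j}$. Some dyadic cube $A=a+\lambda Q\subseteq Q$ has no vertex in its interior. Let
$$f(x)=\lambda^{r-d/p}F((x-a)/\lambda).$$
At a level $i\le j$, it has $O(1)$ nonzero coefficients, each at most $C\lambda^{r-d/p}2^{-(j-i)d}$. At a level $i>j$, it has $O(2^{(i-j)d})$ nonzero coefficients, each at most $C\lambda^{r-d/p}2^{-(i-j)\ell}$. Since $r-d/p+d>0$ and $\ell\ge r$, (11) is bounded.

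Apply (4) on $A$, with $S=I$ and no counted neurons. Every linear combination of the fixed neurons has error at least
$$c\lambda^{r-d/p+d/q}\ge c'N^{-r'/d}.\qquad∎$$

## D Proof of Theorem 3: individual smooth functions

Multiplying by a cutoff, we may assume that $f$ has compact support.

### D.1 The exponent

For the lower bound in (i), apply (4) on a small cube where $\partial_Sf$ does not vanish, with $|S|=k+1$. For $k=d$, the upper bound is Lemma 4. So assume $k<d$.

The fundamental theorem of calculus in each variable gives, on $Q$,
$$f=\sum_{T\subseteq\{1,\dots,d\}}f_T,\qquad f_T(x_T)=\int_{\prod_{i\in T}[0,x_i]}(\partial_Tf)(u,0)\,du.$$
Here $(u,0)$ has zeros outside $T$, and $f_\emptyset=f(0)$. Terms with $|T|\ge k+2$ vanish. Terms with $|T|\le k$ are smooth functions of at most $k$ coordinates.

Let $|T|=k+1$ and $g(u)=(\partial_Tf)(u,0)$. By the definition of $k$, on $[0,1]^T$ we have
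$$\sum_{i\in T}\partial_ig(u)=-\sum_{i\in I\setminus T}(\partial_i\partial_Tf)(u,0)=0.$$
Fix $l\in T$ and put $Pu=(u_i-u_l)_{i\in T\setminus\{l\}}\in\mathbb R^k$. The fibres of $P$ in the cube are diagonal segments, so $g=G\circ P$ there for some function $G$.

On the bounded convex open set $P((0,1)^T)$, the function $G$ is smooth. Each of its derivatives is bounded, because it is given by a derivative of $g$. By Stein's extension theorem [14, Chapter VI, Theorem 5], such a function extends to a smooth function on $\mathbb R^k$. After a cutoff, the extension has compact support.

Using $\phi$ and $D$ in dimension $k$, put $H=(-1)^k\phi*G$. Then $H$ is smooth, and $DH=G$ by (3). The chain rule gives $\partial_T(H\circ P)=(DH)\circ P=g$ on the cube. Therefore
$$f_T(x_T)=\sum_{W\subseteq T}(-1)^{|T\setminus W|}H\big(P(x_W,0)\big).$$
The terms with $W\ne T$ depend on at most $k$ coordinates.

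So $f$ is a finite sum of smooth functions, each depending either on $k$ coordinates or on the $k$ differences $Px_T$ for some $T$. Cut each one off outside the relevant bounded subset of $\mathbb R^k$, and apply Lemma 4 in dimension $k$. The resulting neurons are available in a block on $Q$, because
$$\max\Big(s_l,\ \max_{i\in T\setminus\{l\}}(x_i-x_l+s_i)\Big)=\max_{i\in T}(x_i+s_i)-x_l$$
is a difference of two dilation neurons. Dividing $N$ equally among the terms gives uniform error $O(N^{-1-1/k})$.

### D.2 The constant

**Lower bound.** Split $Q$ into $\ell^d$ equal cubes $A$. For a block $\mathcal M$ with at most $N$ neurons, let $N_A$ be the number of vertices interior to $A$. Put $\eta_A=\min_A|Df|$ and $\varepsilon_A=\|f-\mathcal M\|_{L^q(A)}$. Since $d+1+d/q=d/\tau$, inequality (4) gives
$$\eta_A|A|^{1/\tau}\le C_d\,\varepsilon_A(N_A+1)^\alpha.$$
Raise this to the power $\tau$, sum over $A$, and apply Hölder's inequality with $\tau/q+\alpha\tau=1$. We obtain
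$$\Big(\sum_A\eta_A^\tau|A|\Big)^{1/\tau}\le C_d\,\|f-\mathcal M\|_{L^q(Q)}\,(N+\ell^d)^\alpha.$$
Take the infimum over $\mathcal M$, let $N\to\infty$, and then let $\ell\to\infty$.

**Upper bound.** Put $u=(-1)^dDf$, so that $f=\phi*u$ by (3). Fix $\lambda=1/\ell$ and let $g_m(y)=\chi(y)u(\lambda(m+y))$. Since $\phi$ is positively homogeneous,
$$f(x)=\lambda^{d+1}\sum_{m\in\mathbb Z^d}(\phi*g_m)(x/\lambda-m),\tag{15}$$
with finitely many nonzero terms. Moreover,
$$\|g_m\|_{C^{2d+2}}\le C_da_m,\qquad a_m=|u(\lambda m)|+C_f\lambda,$$
where $C_f>0$ does not depend on $\lambda$.

Let $\Gamma=\{0,\dots,\ell\}^d$ and $\Sigma=\sum_{m\in\Gamma}a_m^\tau$. Put $t_m=a_m^\tau/\Sigma$ for $m\in\Gamma$. To the other indices with $g_m\ne0$, assign positive numbers $t_m$ with sum at most $1$. For large $N$, choose primes $n_m$ with
$$\frac{t_mN}{4\cdot3^d}\le n_m\le\frac{t_mN}{2\cdot3^d}.$$
Replace each $\phi*g_m$ in (15) by the sum over $\Lambda_{n_m}$ from Lemma 3. This gives a block $\mathcal M$ with at most $N$ dilation neurons.

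Let $x\in Q$. By Lemma 3(ii), the terms with $\|x/\lambda-m\|_\infty\ge1$ contribute a total error $o(N^{-\alpha})$, uniformly in $x$, as $N\to\infty$ with $\ell$ fixed. These include all terms with $m\notin\Gamma$. At most $2^d$ terms remain, and Lemma 3(i) applies to them. Each term is among the remaining ones only on a cube of side $2\lambda$. Hence
$$\begin{aligned}\|f-\mathcal M\|_{L^q(Q)}&\le C_d\,\lambda^{d+1+d/q}N^{-\alpha}\big\|(a_mt_m^{-\alpha})_{m\in\Gamma}\big\|_{\ell^q}+o(N^{-\alpha})\\&=C_d\,(\lambda^d\Sigma)^{1/\tau}N^{-\alpha}+o(N^{-\alpha}).\end{aligned}$$
Finally, $\lambda^d\Sigma\to\int_Q|Df|^\tau$ as $\ell\to\infty$, by convergence of Riemann sums. This proves (ii). ∎
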